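# A short proof that minimising blocking pairs in the Roommates problem is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abraham and Manlove proved that it is NP-complete to decide whether an instance of the Stable Roommates problem has a matching with at most $K$ blocking pairs, even if all preference lists are complete. We obtain their theorem by a direct reduction from Vertex Cover, using four agents per vertex and no others. The least number of blocking pairs in the constructed instance equals the vertex cover number of the graph, and it is attained by a Pareto optimal matching. We also give a short proof of their second hardness theorem: when incomplete lists are allowed, it is NP-complete to decide whether there is a Pareto optimal matching of size at most $K$.

## 1 Introduction

In the Stable Roommates problem (SR), the *agents* are the vertices of a graph, and each agent ranks its neighbours in a strict *preference list*. The lists are *complete* if the graph is complete. An edge $\{x,y\}$ outside a matching $M$ is a *blocking pair* of $M$ if each of $x$ and $y$ is unmatched or prefers the other to its partner. We write $bp(M)$ for the set of blocking pairs, and call $M$ *stable* if this set is empty. Agents compare matchings by their partners, and regard being unmatched as the worst outcome. A matching $M'$ *dominates* $M$ if some agent is better off in $M'$ and none is worse off. An undominated matching is *Pareto optimal*.

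Since a stable matching may fail to exist [8], one can ask how near to stability it is possible to come. Given an SR instance and an integer $K$, the problem Min-BP asks whether some matching $M$ has $|bp(M)|\le K$. The principal theorem of Abraham and Manlove [2, Theorem 1] states that Min-BP is NP-complete, even for complete lists.

Their proof begins with the hardness of finding a minimum maximal matching in a cubic graph [10]. An augmenting path argument transfers this to maximal matchings of size exactly $K$. A cubic graph on $n$ vertices is then encoded by $12n-6K$ agents with eight types of list, including a shared pool of agents that absorbs the unmatched vertices. Finally, a tight count of blocking pairs determines the structure of an optimal matching.

Later reductions were designed for stronger conclusions. Abraham, Biró and Manlove [1] showed that, for $n$ agents and any $\varepsilon>0$, approximating the minimum within $n^{1/2-\varepsilon}$ is NP-hard. Biró, Manlove and McDermid [4] proved NP-hardness for lists of length at most 3. Chen, Hermelin, Sorge and Yedidsion [5] proved W[1]-hardness with respect to $K$, reducing from Multi-Coloured Independent Set by means of selector gadgets and duplicating agents.

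Our aim is to prove the original theorem as simply as possible. The reduction starts from Vertex Cover in arbitrary graphs, has a single gadget, and leaves $K$ unchanged. Its proof needs no auxiliary lemma and no description of the optimal matchings: for *any* matching, choosing one agent from each blocking pair yields a vertex cover.

Section 2 records two facts about Pareto optimality. Section 3 proves the main theorem, which uses neither of them, and deduces its Pareto optimal version. Section 4 treats Pareto optimal matchings of minimum size.

Two remarks on the origin of the constructions are in order. First, Feder [7] reduced Vertex Cover to the problem of finding an egalitarian stable matching, also with four agents per vertex. We borrow his device of an agent who ranks its counterparts at neighbouring vertices between its two intended partners. Both states of his gadget are internally stable, whereas ours has one stable state and one with exactly one blocking pair. The blocking pair comes from the cyclic triangle of Gale and Shapley [8], which is already used in [2] to penalise an agent who lacks a designated partner. Our contribution is to combine these devices within four agents. Second, Section 4 uses the textbook graph for reducing 3-SAT to Independent Set, which goes back to Karp [11], with cyclic preferences on its triangles as in [2].

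## 2 Preliminary definitions and results

In a preference list, $[S]$ stands for the members of a set $S$ in any order, and a final "$\ldots$" stands for all the remaining agents in any order. An agent is *content* in a matching if its partner is its first choice. A content agent belongs to no blocking pair.

**Proposition 1.** *If every pair of a maximal matching $M$ contains a content agent, then $M$ is Pareto optimal.*

*Proof.* If nobody is worse off in $M'$ than in $M$, then each content agent keeps its partner. Thus $M\subseteq M'$, and maximality gives $M'=M$. □

The next fact is known [2, 3], and is needed only for membership of NP in Section 4. A proof is included in the Appendix.

**Proposition 2.** *Whether a given matching in an SR instance is Pareto optimal can be decided in polynomial time.*

We reduce from two standard NP-complete problems [9, 11]. Vertex Cover asks, for a graph $G$ and an integer $K$, whether some set of at most $K$ vertices meets every edge of $G$. 3-SAT asks whether a conjunction of clauses, each a disjunction of three literals, is satisfiable.

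## 3 Matchings with the fewest blocking pairs

**Theorem 1.** *Min-BP is NP-complete, even when every preference list is complete.*

*Proof.* Blocking pairs can be counted in polynomial time, so the problem is in NP. Let $G=(V,E)$ and $K$ form an instance of Vertex Cover. For each $v\in V$ create four agents $p_v,a_v,b_v,c_v$, put $N_v=\{p_u:\{u,v\}\in E\}$, and assign the complete lists

$$
\begin{array}{rllll}
p_v: & b_v & [N_v] & a_v & \ldots\\
a_v: & p_v & b_v & c_v & \ldots\\
b_v: & c_v & a_v & p_v & \ldots\\
c_v: & a_v & b_v & \ldots &
\end{array}
$$

This instance $I$ is built in polynomial time. We show that $G$ has a vertex cover of size at most $K$ if and only if $I$ has a matching with at most $K$ blocking pairs.

Given a vertex cover $C$, let $M_C$ consist of the pairs

$$
\{p_v,b_v\},\ \{a_v,c_v\}\quad (v\in C),
\qquad\qquad
\{p_v,a_v\},\ \{b_v,c_v\}\quad (v\notin C).
$$

If $v\in C$ then $p_v$ and $c_v$ are content, and if $v\notin C$ then $a_v$ and $b_v$ are content. We check the other agents.

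- *Case (i): $v\notin C$.* Agent $c_v$ prefers only $a_v$ to its partner, and $p_v$ prefers only $b_v$ and the members of $N_v$. All of these are content, since every neighbour of $v$ lies in $C$.
- *Case (ii): $v\in C$.* Apart from content agents, $a_v$ prefers only $b_v$ to its partner, and $b_v$ prefers only $a_v$.

Hence $bp(M_C)=\{\{a_v,b_v\}:v\in C\}$, which has size $|C|$.

Conversely, let $M$ be any matching in $I$. We first observe that if $\{p_v,a_v\}\notin M$, then $T=\{a_v,b_v,c_v\}$ contains a blocking pair. Since $p_v$ is not the partner of $a_v$, we may ignore it in the list of $a_v$. Each member of $T$ then ranks its successor in the cycle $a_v\to b_v\to c_v\to a_v$ first, and its predecessor second. As $|T|$ is odd, some member of $T$ has no partner in $T$. This agent and its predecessor form a blocking pair.

Now choose one agent from each blocking pair of $M$, and let $C$ be the set of their subscripts, so that $|C|\le|bp(M)|$. Suppose that an edge $\{u,v\}\in E$ has neither end in $C$. By the observation, $M$ contains both $\{p_u,a_u\}$ and $\{p_v,a_v\}$. But then $\{p_u,p_v\}$ is a blocking pair, which puts $u$ or $v$ in $C$, a contradiction. Hence $C$ is a vertex cover. □

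**Corollary 1.** *Finding a Pareto optimal matching with as few blocking pairs as possible is NP-hard, even when every preference list is complete.*

*Proof.* Each $M_C$ is a perfect matching with a content agent in every pair, so it is Pareto optimal by Proposition 1. The least number of blocking pairs among Pareto optimal matchings in $I$ is therefore the vertex cover number of $G$. □

## 4 Pareto optimal matchings of minimum size

Given an SR instance, whose lists may be incomplete, and an integer $K$, the problem Min-POM asks whether some Pareto optimal matching has at most $K$ pairs. The following result is [2, Theorem 3]. The proof there starts from minimum maximal matchings and uses an exchange argument along alternating paths. Proposition 1 lets us avoid both.

**Theorem 2.** *Min-POM is NP-complete.*

*Proof.* Proposition 2 gives membership of NP. Take a 3-SAT formula with $q$ clauses, and create an agent $w_{i,r}$ for the $r$th literal of clause $i$, reading $r$ modulo 3. Let $X_{i,r}$ be the set of agents in other clauses whose literal is the negation of this one. The lists are

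$$
w_{i,r}:\quad w_{i,r+1}\quad w_{i,r+2}\quad [X_{i,r}].
$$

We show that the formula is satisfiable if and only if some Pareto optimal matching has size at most $q$.

Given a satisfying assignment, choose in each clause an agent $w_{i,r}$ whose literal is true. Leave it unmatched, and match $w_{i,r+1}$ to its first choice $w_{i,r+2}$. No two true literals are complementary, so no two unmatched agents are adjacent. This matching of size $q$ is thus maximal, and it is Pareto optimal by Proposition 1.

Conversely, a Pareto optimal matching of size at most $q$ leaves at least $q$ of the $3q$ agents unmatched. No two of these are adjacent, since pairing them would give a dominating matching. Hence there is exactly one in each clause, and no two carry complementary literals. Making their literals true satisfies the formula. □

## 5 Concluding remarks

The proof of Theorem 1 also shows that deciding whether some matching has *exactly* $K$ blocking pairs is NP-complete for complete lists, a result of [1]. Indeed, we may assume that $K\le|V|$, and a cover of size at most $K$ then extends to a cover $C$ with $|bp(M_C)|=|C|=K$.

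The reduction does not give the stronger conclusions of [1, 4, 5] quoted in Section 1. Likewise, Theorem 2 is the full statement of [2, Theorem 3], but the construction in [2] has the further feature that its lists have length 3, which ours does not share.

## References

1. D.J. Abraham, P. Biró, and D.F. Manlove. "Almost stable" matchings in the Roommates problem. In *Proceedings of WAOA 2005*, vol. 3879 of *Lecture Notes in Computer Science*, pp. 1–14. Springer, 2006.
2. D.J. Abraham and D.F. Manlove. Pareto optimality in the Roommates problem. Technical report, University of Glasgow, Department of Computing Science, 2004.
3. H. Aziz, F. Brandt, and P. Harrenstein. Pareto optimality in coalition formation. *Games and Economic Behavior*, 82:562–581, 2013.
4. P. Biró, D.F. Manlove, and E.J. McDermid. "Almost stable" matchings in the Roommates problem with bounded preference lists. *Theoretical Computer Science*, 432:10–20, 2012.
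5. J. Chen, D. Hermelin, M. Sorge, and H. Yedidsion. How hard is it to satisfy (almost) all roommates? In *Proceedings of ICALP 2018*, article 35. arXiv:1707.04316.
6. J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards*, 69B:125–130, 1965.
7. T. Feder. A new fixed point approach for stable networks and stable marriages. *Journal of Computer and System Sciences*, 45:233–284, 1992.
8. D. Gale and L.S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 69:9–15, 1962.
9. M.R. Garey and D.S. Johnson. *Computers and Intractability*. Freeman, 1979.
10. J.D. Horton and K. Kilakos. Minimum edge dominating sets. *SIAM Journal on Discrete Mathematics*, 6:375–387, 1993.
11. R.M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pp. 85–103. Plenum, 1972.

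## Appendix

*Proof of Proposition 2.* As in [3], we use the fact that a maximum weight matching in a graph with integer edge weights can be found in polynomial time [6].

Let $M$ be a matching in an instance with $n$ agents, and let $S$ be the set of agents it matches. Delete every edge that would give an endpoint in $S$ a worse partner than it has in $M$. Since preferences are strict, the matchings that dominate $M$ are exactly the matchings $M'\ne M$ of the remaining graph that cover $S$.

Give each remaining edge $e$ the weight $n|e\cap S|$, plus 1 if $e\notin M$. A matching $M'$ that covers $s$ members of $S$ has weight $ns+|M'\setminus M|$, where $|M'\setminus M|<n$. As $M$ has weight $n|S|$, the matching $M'$ is heavier than $M$ precisely when it covers $S$ and differs from $M$. So $M$ is Pareto optimal if and only if it has maximum weight. □
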